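# Depth Plus Rank: The Cost of Making a $G$-Invariant Neural Network Layerwise Equivariant

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow ReLU network that is invariant under a finite orthogonal group $G$ can be rewritten, at almost no cost, so that $G$ permutes its neurons. What does this rewriting cost for a deep network? We determine the answer up to a constant factor in the exponent. Let $r$ be the largest rank of an elementary abelian section of $G$. We prove that every $G$-invariant ReLU network with $N$ neurons and $L$ hidden layers is computed exactly by a layerwise equivariant network with $N^{O(L+r)}$ neurons. The bound depends on neither the order of $G$ nor the input dimension, and its exponent is optimal up to a constant factor for all $L\ge2$ and $r\ge1$. As a consequence, we classify the classes of finite groups, closed under subgroups and quotients, for which the conjecture of Kondor and Trivedi holds with polynomial overhead: at each fixed depth $L\geq 2$, they are exactly the classes of bounded rank. The proof combines an arithmetic constraint on the symmetries of a network of given depth, a local-to-global principle for cosets in solvable groups, and a piecewise-linear canonicalization by majority vote.

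## 1 Introduction

The usual way to build a $G$-invariant deep neural network (DNN) is to make each layer $G$-equivariant. This is sufficient for invariance, but it may exclude the most economical networks. Before searching for a good architecture among the layerwise equivariant ones, one should therefore ask: does every invariant function with a small network also have a small layerwise equivariant network?

Kondor and Trivedi (2018) showed that layerwise equivariant networks are convolutional, and conjectured that the layerwise hypothesis can be dropped. For one hidden ReLU layer and any finite orthogonal group, Agrawal and Ostrowski (2022) showed that invariance alone makes $G$ act on the hidden neurons by signed permutations. They left deep networks open. The deep problem is necessarily quantitative. A given invariant parameterization need not be layerwise equivariant (Bökman and Kahl, 2023), whereas averaging over $G$ always gives a layerwise equivariant network with $|G|$ times as many neurons. That factor can be superpolynomial in the input dimension even when $G$ is generated by one permutation.

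Our main result, Thm. 7, shows that the worst-case cost is
$$N^{\Theta(L+r)},$$
where $N$ and $L$ are the size and depth of the given network and $r$ is the rank of $G$. The two terms come from two obstructions. Depth lets a small network be invariant under rotations of very large order. Rank lets it test more relations among characters than a small equivariant network can store. The upper bound says that these two examples are already the worst case among all finite orthogonal groups. Corollary 8 deduces the classification.

The closest work on deep networks is that of Shahverdi et al. (2026). They derive layerwise equivariance from parameter identifiability, a hypothesis that is not available for general deep ReLU networks. Agrawal and Ostrowski (2023) construct deep architectures from signed permutation representations without showing that they are exhaustive. Bhattacharyya (2026) compiles symmetric functions of Boolean inputs into stacked DeepSets. On the negative side, Maron et al. (2019) show that universality for the alternating group needs tensors of high order, and some polynomial-time graph properties have no polynomial-size symmetric circuits (Cai et al., 1992; Anderson and Dawar, 2017). Our upper bound needs no identifiability, covers every finite orthogonal group, and is exact at every real input.

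Sec. 2 collects the group theory. Sec. 3 builds canonical forms and states the main theorem, and Sec. 4 gives the two extremal examples. Secs. 5 and 6 discuss consequences and limitations. All proofs are in the supplementary material.

## 2 Finite orthogonal groups of bounded rank

### 2.1 Preliminaries

Let $G$ be a finite subgroup of $O(m)$. A *DNN* of *size* $N$ and *depth* $L$ has $N$ hidden neurons in $L$ layers and computes
$$h_\nu(x)=\operatorname{ReLU}\Big(w_\nu^\top x+\sum_\mu W_{\nu\mu}h_\mu(x)+b_\nu\Big),\qquad f(x)=c^\top x+\sum_\nu a_\nu h_\nu(x)+b_0,$$
where $\mu$ ranges over earlier layers. It is a *$G$-DNN*, or *layerwise equivariant*, if $G$ acts by permutations on each layer so that
$$w_{g\nu}=gw_\nu,\quad W_{g\nu,g\mu}=W_{\nu\mu},\quad b_{g\nu}=b_\nu,\quad a_{g\nu}=a_\nu,\quad gc=c\qquad\forall g\in G.$$
Let $\operatorname{size}_G(f)$ be the least size of a $G$-DNN, of any depth, that computes $f$ on all of $\mathbb R^m$.

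Common variants of this definition change little. Signed permutations become ordinary permutations when a neuron with preactivation $z$ is replaced by the pair $\operatorname{ReLU}(\pm z)$. Skip connections can be removed at quadratic cost by copying forward the $h_\nu$, the $w_\nu^\top x$ and $c^\top x$.

If $f$ is $G$-invariant and $H\le G$, then averaging the translates of an $H$-DNN over the cosets of $H$ gives
$$\operatorname{size}_G(f)\le |G:H|\operatorname{size}_H(f).\tag{1}$$

A *section* of a group is a quotient of a subgroup. The *rank* of $G$ is the largest $r$ such that $C_p^r$ is a section of $G$ for some prime $p$. Nontrivial cyclic groups have rank 1, dihedral groups have rank at most 2, and $S_n$ has rank at least $\lfloor n/2\rfloor$. We write $\sigma(G)$ for the largest order of a Sylow subgroup. All implied constants are absolute.

### 2.2 Reduction to solvable permutation groups

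Rank and dimension together do not bound the order of a matrix group. They do bound the quantities that our construction needs.

**Proposition 1.** *Let $G\le GL_d(\mathbb C)$ be finite of rank at most $r$.*

*(a) $G$ has a solvable subgroup of index $d^{O(r)}$.*

*(b) If $G$ is solvable, then it permutes a set of at most $d^8$ lines spanning $\mathbb C^d$.*

*(c) The permutation group $\bar G$ induced on these lines satisfies $\sigma(\bar G)\le d^{8r}$.*

Part (a) uses the classification of finite simple groups. No other step does.

### 2.3 Intersections of cosets

A solvable group with small Sylow subgroups can still be very large. The next lemma lets us handle its cosets one prime at a time.

**Lemma 2.** *Let $S$ be a finite solvable group and $\pi$ a nonempty finite set of primes containing all prime divisors of $|S|$. For $p\in\pi$, let $K_p$ be a normal subgroup of order prime to $p$.*

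*(a) Every left coset $C$ of a subgroup of $S$ satisfies $C=\bigcap_{p\in\pi}CK_p$.*

*(b) If left cosets $C_p$, $p\in\pi$, satisfy $C_p\subseteq C_{p'}K_p$ for all $p,p'\in\pi$, then $\bigcap_pC_p\ne\emptyset$.*

## 3 Symmetrization of invariant DNNs

### 3.1 The rotation order of a network

Let $f$ be a $G$-invariant function computed by a DNN. Let $V_f$ be the span of the gradients of its full-dimensional affine pieces. This subspace is $G$-invariant. The *rotation order* $q(f)$ is the largest multiplicative order of a complex eigenvalue of an element of $G$ on $V_f$, with $q(f)=1$ if $V_f=0$.

**Lemma 3.** *Suppose $f$ is computed by a DNN of size $N$ and depth $L$.*

*(a) $\dim V_f\le N+1$, and $f$ factors through the orthogonal projection onto $V_f$.*

*(b) $q(f)\le2(N+1)^{2L}$.*

*(c) If $q(f)>1$, then $\operatorname{size}_G(f)\ge q(f)$.*

Part (b) holds for arbitrary real weights. The gradients span a space of small dimension over $\mathbb Q$, and a root of unity of large order cannot be an eigenvalue on such a space.

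### 3.2 Canonical forms

We first treat Boolean inputs. Circuits consist of NOR gates of unbounded fan-in, which also provide NOT, AND, OR and constants. Size is the number of gates. If $S$ acts on the set $\Delta$ of inputs, an *$S$-circuit* is a circuit on whose gates this action extends, preserving the wires. A *canonizer* for $(S,\Delta)$ is an $S$-circuit that, on input $x\in\{0,1\}^\Delta$, writes an element of the orbit $Sx$ on gates fixed by $S$. Its output therefore depends only on the orbit.

**Proposition 4.** *If $S$ is solvable, then every pair $(S,\Delta)$ has a canonizer of size $(2|\Delta|\sigma(S))^{O(1)}$.*

For a matrix group with eigenvalues of order $q$, the quantity $\sigma(S)$ can be as large as $q^r$. Prop. 4 alone would thus give the exponent $Lr$. Treating the diagonal part of the group separately gives $L+r$.

**Proposition 5.** *Let $S\le O(d)$ be finite and solvable of rank at most $r$, with all eigenvalues of order at most $q$. There are an $S$-set $\Omega$ of size $M$ with $4\le M\le4qd^8$, an injective equivariant linear map $E:\mathbb R^d\to\mathbb R^\Omega$, and a canonizer for $(S,\Omega\times\{1,\dots,M-1\})$ of size $(q(2d)^{r+1})^{O(1)}$.*

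On real inputs, continuous canonical forms generally do not exist. Dym et al. (2024) address this with weighted frames. In a similar spirit, we use several continuous candidates, most of which are correct at each input.

**Lemma 6.** *Let a solvable group $S$ act on a set $\Omega$ of size $M\ge2$, and suppose $(S,\Omega\times\{1,\dots,M-1\})$ has a canonizer of size $s$. Then there are maps $y_1,\dots,y_{M^2}:\mathbb R^\Omega\to\mathbb R^\Omega$, whose coordinates are computed by $S$-DNNs of total size $M^{O(1)}(s+1)$, such that for every $x$ more than half of the $y_t(x)$ lie in $Sx$.*

Every $S$-invariant function $f$ on $\mathbb R^\Omega$ therefore satisfies
$$f(x)=\operatorname{median}_t f(y_t(x))\qquad\forall x.\tag{2}$$

### 3.3 The classification theorem

**Theorem 7.** *There are absolute constants $C,\kappa>0$ with the following properties.*

*(a) Let $G$ be a finite orthogonal group of rank $r$, and let $f$ be a $G$-invariant function computed by a DNN of size $N\ge2$ and depth $L$. Then*
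$$\operatorname{size}_G(f)\le\big(q(f)\,N^{r+1}\big)^C\qquad\text{and}\qquad\operatorname{size}_G(f)\le N^{C(L+r)}.$$

*(b) For all $L\ge2$ and $r\ge1$, there are arbitrarily large $N$ for which some DNN of size $N$ and depth at most $L$ computes a function $f$ that is invariant under a group $G$ of rank at most $r$ and has $\operatorname{size}_G(f)\ge N^{\kappa(L+r)}$.*

Say that a family of invariant DNNs has *polynomial cost* if a single polynomial in $N+m$ bounds $\operatorname{size}_G(f)$ throughout the family. By Agrawal and Ostrowski (2022), depth one has polynomial cost for all groups. Beyond depth one, the answer is as follows.

**Corollary 8.** *Let $\mathcal C$ be a class of finite groups closed under isomorphism, subgroups and quotients. Consider DNNs invariant under groups in $\mathcal C$.*

*(a) For each fixed $L\ge2$, depth-$L$ networks with arbitrary orthogonal actions have polynomial cost if and only if $\mathcal C$ has bounded rank.*

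*(b) Networks of arbitrary depth with permutation actions have polynomial cost if and only if $\mathcal C$ has bounded rank.*

*(c) Networks of arbitrary depth with arbitrary orthogonal actions have polynomial cost if and only if $\mathcal C$ has bounded order.*

## 4 Examples

### 4.1 A cyclic group of rotations

The term $L$ is needed already at rank one. We use the familiar folding of a regular polygon (Ben-Tal and Nemirovski, 2001; Fiorini et al., 2012), which is analogous to the folding of input space by deep networks (Montúfar et al., 2014).

**Proposition 9.** *Let $k,L\ge2$ and $3\le n\le k^{L-1}$, and let $G=C_n$ act on $\mathbb R^2$ by rotations. Then $f(x)=\max_{g\in G}e_1^\top gx$ has a DNN of depth at most $L$ and size at most $kL$, while $\operatorname{size}_G(f)\ge n$.*

### 4.2 An elementary abelian group of permutations

The term $r$ is needed already at depth two.

**Proposition 10.** *There is $r_0$ such that the following holds for all primes $p$ and all $r\ge r_0$. The group $G=C_p^r$ has a faithful permutation representation of dimension $O(p^4r^4)$ and an invariant function $f$, computed by a DNN of depth two and size $O(p^4r^4)$, with $\operatorname{size}_G(f)\ge p^{r/200}$.*

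The hard inputs are linear systems on an expander, in the tradition of Tseitin (1968) and Cai et al. (1992). Related symmetric lower bounds appear in Rossman (2019) and Pago (2023). We choose the coefficients at random, so that the characters needed to detect an inconsistency are missing from any given small network.

## 5 Remarks

### 5.1 Individual functions

At bounded rank, Thm. 7 is tight for each function separately. If $N\geq 2$ is the least size of a DNN for $f$, then
$$\max(N,q(f))\le\operatorname{size}_G(f)\le(Nq(f))^{O(r+1)}.$$
So the ordinary size and the rotation order together determine the equivariant size up to a polynomial.

### 5.2 A search space for architectures

The construction consists of an equivariant front end, copies of the given network, a median and an average. The front end depends only on $G$ and $V_f$. Inserting any other DNN in place of the given one still produces a $G$-DNN. For a permutation group one may use all of $\mathbb R^m$ in place of $V_f$, since all eigenvalues have order at most $m$. One front end of size $m^{O(r+1)}$ then serves every target, and architecture search can be confined to an unconstrained network behind it.

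### 5.3 Symmetric circuits

Rossman (2019) asks how far invariant and unrestricted circuit size can differ. For solvable $S\le S_m$, Prop. 4 bounds the difference by the additive term $(2m\sigma(S))^{O(1)}$. This is polynomial whenever the Sylow subgroups have polynomial order, even if $|S|$ does not.

## 6 Conclusion

We showed that making an invariant ReLU network layerwise equivariant costs $N^{\Theta(L+r)}$ neurons in the worst case, and we classified the section-closed classes of groups for which the cost is polynomial.

The construction preserves the function exactly but does not preserve depth, and we have not optimized its constants. Two questions remain open here. One is whether the same size bound can be achieved with depth bounded in terms of $L$ and $r$. The other is to determine the cost for a single prescribed representation of a group of large rank, where it can be far below the worst case.

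## References

- D. Agrawal and J. Ostrowski. A classification of $G$-invariant shallow neural networks. arXiv:2205.09219, 2022.
- D. Agrawal and J. Ostrowski. Densely connected $G$-invariant deep neural networks with signed permutation representations. arXiv:2303.04614, 2023.
- M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory Comput. Syst.*, 2017.
- L. Babai and E. Luks. Canonical labeling of graphs. *STOC*, 1983.
- A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- D. Bhattacharyya. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.
- G. Bökman and F. Kahl. Investigating how ReLU-networks encode symmetries. *NeurIPS*, 2023.
- B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.
- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
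- M. Domokos and E. Szabó. Helly dimension of algebraic groups. *J. London Math. Soc.*, 2011.
- N. Dym, H. Lawrence and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- W. Feit and J. Tits. Projective representations of minimum degree of group extensions. *Canad. J. Math.*, 1978.
- S. Fiorini, T. Rothvoß and H. Tiwary. Extended formulations for polygons. *Discrete Comput. Geom.*, 2012.
- R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.*, 1979.
- P. Kleidman and M. Liebeck. *The Subgroup Structure of the Finite Classical Groups*. Cambridge, 1990.
- R. Kondor and S. Trivedi. On the generalization of equivariance and convolution in neural networks to the action of compact groups. *ICML*, 2018.
- V. Landazuri and G. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. *J. Algebra*, 1974.
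- E. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. Syst. Sci.*, 1982.
- O. Manz and T. Wolf. *Representations of Solvable Groups*. Cambridge, 1993.
- H. Maron, E. Fetaya, N. Segol and Y. Lipman. On the universality of invariant networks. *ICML*, 2019.
- G. Montúfar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.
- B. Pago. Lower bounds for Choiceless Polynomial Time via symmetric XOR-circuits. arXiv:2302.05426, 2023.
- B. Rossman. Subspace-invariant AC$^0$ formulas. *Log. Methods Comput. Sci.*, 2019.
- V. Shahverdi, G. L. Marchetti, G. Bökman and K. Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645, 2026.
- G. Tseitin. On the complexity of derivation in propositional calculus. 1968.
- N. Wormald. The asymptotic connectivity of labelled regular graphs. *J. Combin. Theory B*, 1981.

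# Supplementary Material

## A Finite orthogonal groups of bounded rank

### A.1 Reduction to solvable permutation groups

Write $F(X)$ for the Fitting subgroup of a finite group $X$, and $r_2(X)$ for the largest rank of an elementary abelian 2-subgroup. We use two known facts.

**(F1)** *A finite solvable group satisfies $|X|\le|F(X)|^4$.*

This follows, with exponent $13/4$, from the theorems of Gaschütz and Pálfy–Wolf (Manz and Wolf, 1993, Thms. 1.12 and 3.5). In particular, a primitive solvable permutation group of degree $b$ has order at most $b^4$, because its Fitting subgroup is regular.

**(F2)** *If a nonabelian finite simple group $T$ has a nontrivial complex projective representation of degree $e$, then $|\operatorname{Aut}T|\le e^{O(r_2(T))}$.*

This is read off from the classification (see Kleidman and Liebeck, 1990, Ch. 5). Since $T$ is 2-generated, $|\operatorname{Aut}T|\le|T|^2$. Finitely many groups can be absorbed in the constant. For $A_n$ with $n$ large, $e\ge n-1$ and $r_2\ge2\lfloor n/4\rfloor$. For Lie type of rank $\ell$ over a field of order $Q$, we have $|T|\le Q^{O(\ell^2)}$ and $e\ge Q^{\Omega(\ell)}$ (Landazuri and Seitz, 1974). Also $r_2=\Omega(\ell)$, since a classical group of large rank contains an alternating group of degree $\Omega(\ell)$.

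**Lemma 11.** *Let $X\le GL_e(\mathbb C)$ be finite, irreducible and primitive, and let $Z$ be its subgroup of scalars. Then $|F(X):Z|\le e^2$.*

*Proof.* By Clifford's theorem, every abelian normal subgroup of $X$ is scalar. Put $F=F(X)$. If $F$ had nilpotency class $c\ge3$, the term $\gamma_{c-1}(F)$ of its lower central series would be abelian, hence scalar, forcing $\gamma_c(F)=1$. Thus $[F,F]\le Z(F)=Z$.

A nonscalar $y\in F$ is therefore conjugate to $\zeta y$ for some scalar $\zeta\ne1$, and so has trace zero. In a basis where $X$ is unitary, coset representatives of $F/Z$ are then pairwise orthogonal in the $e^2$-dimensional space of matrices. ∎

The next lemma is a weak form of a theorem of Feit and Tits (1978).

**Lemma 12.** *A nonabelian simple section $T$ of a finite subgroup of $GL_d(\mathbb C)$ has a nontrivial projective representation of degree at most $d^2$.*

*Proof.* Among finite linear groups of degree at most $d$ that map onto $T$, choose $X$ of least order, and let $K$ be the kernel. No proper subgroup maps onto $T$. Hence $X$ is perfect, and $K$ lies in the Frattini subgroup and is nilpotent.

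The kernel of a nontrivial irreducible constituent is a proper normal subgroup, so it lies in $K$. By minimality it is trivial. We may therefore take $X$ to be irreducible.

If $X$ has a proper subgroup of index at most $d^2$, then so does $T$, and the associated permutation representation suffices. Otherwise $X$ is primitive. By Lemma 11, $|KZ/Z|\le d^2$, so conjugation by $X$ is trivial on $KZ/Z$. For $y\in K$, the map $x\mapsto[x,y]$ is then a homomorphism from $X$ to $Z$, and it is trivial because $X$ is perfect. So $K$ is scalar, and $T=X/K$ has a nontrivial projective representation of degree at most $d$. ∎

*Proof of Prop. 1.* **(a)** Let $S$ be the largest solvable normal subgroup, and suppose $S\ne G$, so that $d\geq2$. The socle of $G/S$ is a product $T_1\times\dots\times T_j$ of nonabelian simple groups, and $G/S$ embeds in its automorphism group. Thus
$$|G:S|\le j!\prod_i|\operatorname{Aut}T_i|,\qquad j\le\sum_ir_2(T_i)\le r.$$
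By Lemma 12 and (F2), the product is $d^{O(r)}$.

To bound $j!$, note that $C_2^j$ is a quotient of a 2-subgroup $P\le G$. In a suitable basis $P$ is monomial. Its diagonal subgroup needs at most $d$ generators, and the quotient by that subgroup has order at most $2^d$. Hence $j\le2d$ and $j!\le(2d)^r$.

**(b)** An irreducible summand $U$ is induced from a primitive representation $U_0$ of some $H\le G$. Let $X$ be the image of $H$ on $U_0$ and $Z$ its subgroup of scalars. Since $F(X/Z)=F(X)/Z$, Lemma 11 and (F1) give $|X:Z|\le(\dim U_0)^8$. The $G$-orbit of a line in $U_0$ spans $U$ and has size at most $|G:H||X:Z|\le(\dim U)^8$. Take the union over a decomposition of $\mathbb C^d$ into irreducibles.

**(c)** We show that a $p$-group $P\le S_k$ with no subgroup $C_p^{r+1}$ has order at most $k^r$. If $P\ne1$, take a central element $z$ of order $p$ and a point $\alpha$ that it moves. Then $P_\alpha\times\langle z\rangle\le P$, so $P_\alpha$ has no subgroup $C_p^r$. Since $|P:P_\alpha|\le k$, induction on $r$ gives the claim. Apply it to the Sylow subgroups of $\bar G$. ∎

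### A.2 Intersections of cosets

*Proof of Lemma 2.* **(a)** After translating, $C$ is a subgroup $H$. For each $p\in\pi$, the index of $H$ in $\bigcap_{p'}HK_{p'}$ divides $|HK_p:H|$ and is therefore prime to $p$. So the index is 1.

**(b)** We use induction on $|S|$, the trivial group being immediate. Let $A$ be a minimal normal subgroup. It is a $p$-group for some $p\in\pi$. The hypotheses pass to $S/A$, so some coset $gA$ meets every $C_{p'}$. Choose its representative $g$ in $C_p$.

Fix $p'$ and write $C_{p'}=guH$ with $u\in A$ and $H\le S$. Since $g\in C_p\subseteq guHK_p$, we have $u^{-1}\in A\cap HK_p$. This intersection is a normal $p$-subgroup of $HK_p$, so it lies in every Sylow $p$-subgroup of $HK_p$. The subgroup $H$ contains one of these, because $|HK_p:H|$ is prime to $p$. Hence $u^{-1}\in H$ and $g\in C_{p'}$. ∎

## B Symmetrization of invariant DNNs

### B.1 The rotation order of a network

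*Proof of Lemma 3.* Every nonempty open set contains a smaller one on which each neuron equals either its preactivation or zero. On such a set, $\nabla f$ is the sum of $c$ and of some of the vectors
$$a_{\nu_j}W_{\nu_j\nu_{j-1}}\cdots W_{\nu_2\nu_1}w_{\nu_1},\tag{3}$$
where $\nu_1,\dots,\nu_j$ lie in increasing layers.

**(a)** By (3), $V_f$ lies in the span of $c$ and the $w_\nu$. A continuous piecewise-affine function is constant along directions orthogonal to all its gradients.

**(b)** Including $c$, there are at most $D=(N+1)^L$ vectors in (3). Hence the $\mathbb Q$-span $U$ of the gradients has dimension at most $D$ over $\mathbb Q$. The group permutes the gradients, so it acts $\mathbb Q$-linearly on $U$, and $V_f$ is an equivariant quotient of $U\otimes_{\mathbb Q}\mathbb R$.

Every eigenvalue on $V_f$ is thus a root of a rational polynomial of degree at most $D$. If its order is $n$, then $\sqrt{n/2}\le\varphi(n)\le D$, where $\varphi$ is Euler's function.

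**(c)** For a $G$-DNN of size $s$, the span of $c$ and the $w_\nu$ contains $V_f$. This span is an equivariant quotient of the sum of a trivial representation and a permutation representation of degree $s$. Each eigenvalue other than 1 therefore has order at most $s$. ∎

### B.2 Canonical forms for solvable groups

We use three elementary constructions.

- Any ordinary circuit may be attached to fixed gates.
- If $K\le H$, a $K$-circuit whose inputs form an $H$-set *induces* an $H$-circuit that is $|H:K|$ times as large. Its gates are the pairs $[h,\gamma]$, with $[hk,\gamma]=[h,k\gamma]$, and $[h,\gamma]$ computes $\gamma(h^{-1}x)$.
- If the group permutes a family of words, their lexicographic minimum can be written on fixed gates at polynomial cost. Compare all ordered pairs, flag the minimal words, and take the bitwise OR of the flagged words.

Step 3 below follows the recursion of Luks (1982) and Babai and Luks (1983). Their algorithms store a coset through a chosen representative, which breaks the symmetry. Steps 1 and 2 replace this data structure.

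*Proof of Prop. 4.* Write $\sigma=\sigma(S)$. In this proof, "polynomial" means $(2|\Delta|\sigma)^{O(1)}$. Let $\pi$ consist of the primes at most $\max(2,\sigma)$, and let $K_p$ be the largest normal subgroup of $S$ of order prime to $p$. Then $F(S/K_p)$ is a $p$-group, so $|S:K_p|\le\sigma^4$ by (F1).

Let $U=\bigsqcup_{p\in\pi}S/K_p$, with $S$ acting by left multiplication. The *code* of a coset $C$ is the string on $U$ that records which $u\in U$ meet $C$. It has polynomial length and determines $C$ by Lemma 2(a).

**Step 1: testing an intersection.** Suppose that for each $p$ we are given, as a string on $S/K_p$, a union $D_p$ of $K_p$-cosets that is either a coset or empty. We decide whether $\bigcap_pD_p\ne\emptyset$ by arc consistency, that is, by repeating the simultaneous update
$$D_p\leftarrow\bigcap_{p'\in\pi}D_{p'}K_p.$$
Each $D_p$ can only shrink and keeps its stated form, and $\bigcap_pD_p$ is unchanged. The process stabilizes within $|U|$ rounds. By Lemma 2(b), the intersection is nonempty exactly when all the final sets are nonempty.

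The new bit at $u$ is an AND over $p'$ of the OR of the bits at those $u'\in S/K_{p'}$ that meet $u$. This wiring is invariant under left multiplication, so the test is a polynomial-size $S$-circuit with a fixed output. The same test applies to $S\times S$ with the subgroups $K_p\times K_p$.

**Step 2: merging two cosets.** Given the codes of $C$ and $C'$, we compute an element $z\in C^{-1}C'$ on fixed gates, together with the code of $C\cap C'z^{-1}$.

For $z_p\in S/K_p$, the set $\{(c,c'):c^{-1}c'\in z_p\}$ is a right coset of the subgroup $\{(a,b):aK_p=bK_p\}$, and hence a left coset of a conjugate subgroup. It is a union of $(K_p\times K_p)$-cosets and is invariant under diagonal left multiplication. By Lemma 2(a) and Step 1, an $S$-circuit can therefore test whether some $(c,c')\in C\times C'$ satisfies prescribed conditions $c^{-1}c'\in z_p$.

Go through the primes in increasing order. For each one, test all candidates $z_p$ together with the earlier choices, and keep the first that succeeds. All these choices are held on fixed gates. Since $\bigcap_pK_p=1$, they determine a unique $z\in C^{-1}C'$.

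An ordinary polynomial-size circuit recovers the action of $z$ on $\Delta$. Indeed, consecutive indices in the chain $S\ge K_2\ge K_2\cap K_3\ge\dots\ge1$ are at most $\sigma^4$. Hardwire transversals for this chain, with their actions on $U$ and $\Delta$, and read off the successive transversal factors of $z$ from its residues $z_p$.

Finally, for each $u\in U$, repeat the test with all the chosen residues and the additional condition $c\in u$. These tests are permuted by $S$, and they give the code of $C\cap C'z^{-1}$.

**Step 3: recursion.** For $H\le S$ and an $H$-invariant set $\Delta'\subseteq\Delta$, we construct an $H$-circuit with input $x\in\{0,1\}^{\Delta'}$. It outputs some $y\in Hx$ on fixed gates, and also the code of the coset $\{h\in H:hy=x\}$. For a single point, the outputs are $x$ and the constant code of $H$.

Suppose two disjoint invariant sets have outputs $(y,C)$ and $(y',C')$. Apply Step 2. If $z=c^{-1}c'$ with $c\in C$ and $c'\in C'$, then $c^{-1}(x,x')=(y,zy')$. The elements carrying $(y,zy')$ to $(x,x')$ form $C\cap C'z^{-1}$. Repeating this merge reduces the construction to transitive actions.

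Now let $H$ be transitive on $n>1$ points. Choose a system of $b\ge2$ blocks on which $H$ acts primitively, and let $K$ be the kernel of that action. By (F1), $|H:K|\le b^4$, and the $K$-orbits have sizes $n_i\le n/b$.

Construct the circuit for $K$ and induce it to $H$. The copy indexed by $hK$ gives the $K$-canonical form $y_{hK}$ of $h^{-1}x$. Its gates $[h,h^{-1}u]$, $u\in U$, give the code of
$$C_{hK}=\{g\in hK:gy_{hK}=x\}.$$
Let $y$ be the least of the $y_{hK}$. If $gy=x$ with $g\in H$, then $y_{gK}=y$, because $y$ is its own $K$-canonical form. Hence $\{g\in H:gy=x\}$ is the union of the $C_{hK}$ with $y_{hK}=y$, and its code is the OR of their codes.

Let $P$ be a polynomial bound on all the nonrecursive work in one step. The largest size $t(n)$ for a transitive action satisfies $t(1)\le P$ and, for the worst choice of $b$ and $n_i$,
$$t(n)\le b^4\sum_it(n_i)+P,\qquad\sum_in_i=n,\quad n_i\le n/b.\tag{4}$$
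Since $b^4\sum_in_i^6\le n^6/b\le n^6/2$, induction gives $t(n)\le n^6P$. Merging the $S$-orbits on $\Delta$ completes the proof. ∎

### B.3 Removing the diagonal subgroup

The next proof uses the fact that, for an abelian group of rank $r$, it suffices to look at $r+1$ coordinates at a time; compare Domokos and Szabó (2011).

*Proof of Prop. 5.* Take the $k\le d^8$ complex lines given by Prop. 1(b). Write $\mu_n$ for the group of $n$th roots of unity. In each orbit of lines, choose a line and a nonzero vector $w$ on it. The stabilizer of the line acts on it through some $\mu_n$ with $n\le q$. Include $\mu_{4n}Sw$ in $\Omega$.

Then $\Omega=\bigsqcup_{i=1}^k\Omega_i$, where $\Omega_i$ is a $\mu_{n_i}$-orbit on the $i$th line and $n_i\le4q$. The set $\Omega$ spans $\mathbb C^d$ and is closed under multiplication by $\sqrt{-1}$. So $(Ex)_\omega=x^\top\operatorname{Re}\omega$ defines an injective equivariant map.

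The group $\mathbb T=\prod_i\mu_{n_i}$ acts regularly on $\Pi=\prod_i\Omega_i$. The group $S$ also acts on $\Pi$, and it normalizes $\mathbb T$ by permuting its factors. Let $A$ be the kernel of the action of $S$ on the lines. We regard $A$ as a subgroup of $\mathbb T$. Its rank is at most $\rho=\min(r,k)$.

**Step 1: a small family of characters.** Consider every prime $p\le4q$, every set $J$ of at most $\rho+1$ indices, and every choice of $p$-subgroups $D_i$ of the character groups of $\mu_{n_i}$, $i\in J$. For each such choice, select at most $\rho+1$ generators of
$$\Big\{\psi\in\prod_{i\in J}D_i:\psi|_A=1\Big\}.$$
Close the selected family under $S$ and under replacing coordinates by the trivial character. Call the result $\Psi$.

Every member of $\Psi$ has prime-power order at most $4q$, and
$$|\Psi|\le4q\,(2k)^{O(\rho+1)}(3+\log_2q)^{\rho+1}\le\big(q(2d)^{r+1}\big)^{O(1)}.$$
The last step uses $t^j\le j^je^t$ with $j=\rho+1\le k+1$.

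We claim that for every product subgroup $B=\prod_iB_i\le\mathbb T$, the characters trivial on $AB$ are generated by those among them that lie in $\Psi$. Fix $p$, and let $D_i=\langle\beta_i\rangle$ be the $p$-part of the annihilator of $B_i$. The restrictions $\beta_i|_A$ generate an abelian $p$-group of rank at most $\rho$. By Burnside's basis theorem, it is generated by those with $i$ in some set $J_0$ of size at most $\rho$.

For each $i\notin J_0$, multiplying $\beta_i$ by a suitable element of $\prod_{j\in J_0}D_j$ therefore gives a character trivial on $A$. These characters, together with the elements of $\prod_{j\in J_0}D_j$ that are trivial on $A$, generate the kernel of the restriction of $\prod_iD_i$ to $A$. All of them are supported on sets $J_0\cup\{i\}$. This proves the claim.

**Step 2: an invariant of $A$.** Regard the input $x$ as a map from $\Omega$ to $\{0,1\}^{M-1}$. Starting at any $\omega\in\Omega_i$, read its values around $\Omega_i$, multiplying by $e^{2\pi\sqrt{-1}/n_i}$ at each step. Let $y_i$ be the lexicographically least word obtained, and let $\Theta_i\subseteq\Omega_i$ be the set of starting points that give it.

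Then $\Theta_i$ is an orbit of the subgroup $B_i\le\mu_{n_i}$ that preserves $x|_{\Omega_i}$. Since $S$ commutes with scalars, the families $(y_i)$ and $(\Theta_i)$ are computed by an $S$-circuit of size $M^{O(1)}$. Put $\Theta=\prod_i\Theta_i$ and $B=\prod_iB_i$.

For each $\psi\in\Psi$ and each of the at most $4q$ classes $u\in\Pi/\ker\psi$, we compute the bit $[u\cap\Theta\ne\emptyset]$. If $\psi$ involves at most one coordinate, this is read off from the $\Theta_i$. Otherwise it is the OR of
$$[u'\cap\Theta\ne\emptyset]\wedge[u''\cap\Theta\ne\emptyset]$$
over all factorizations $\psi=\psi'\psi''$ with disjoint nonempty supports, and all classes $u'\in\Pi/\ker\psi'$ and $u''\in\Pi/\ker\psi''$ with $u'\cap u''\subseteq u$. This is correct because $\Theta$ is a product set, and the wiring is $S$-invariant.

Let $I(x)$ consist of the words $y_i$ and of the bits for those $\psi$ that are trivial on $A$. The group $A$ fixes all these gates. Hence $I(x)$ is a string on an $S/A$-set, and $I(gx)=gI(x)$.

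**Step 3: canonizing and decoding.** By Prop. 1(c), $\sigma(S/A)\le d^{8r}$. Apply the canonizer of Prop. 4 for $S/A$ to $I(x)$. It writes $I(x')$ on fixed gates for some $x'\in Sx$. From now on, $y_i$, $\Theta$ and $B$ refer to $x'$.

A character recorded in $I(x')$ is trivial on $B$ exactly when only one of its classes meets $\Theta$. Find a point $\omega\in\Pi$ that lies in all these unique classes. This is a consistent system of linear congruences, so an ordinary circuit of size polynomial in the length of $I(x')$ solves it (Kannan and Bachem, 1979).

By the claim in Step 1, $\omega\in A\Theta$. Writing each word $y_i$ around $\Omega_i$ from $\omega_i$ therefore gives an element of $Ax'\subseteq Sx$. Every stage has size $(q(2d)^{r+1})^{O(1)}$. ∎

### B.4 Real inputs

*Proof of Lemma 6.* Call an affine combination of inputs and neurons a *fixed quantity* if its coefficients are $S$-invariant. Any ordinary DNN may be attached to fixed quantities. A minimum or maximum of two quantities costs one neuron.

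**Step 1: compatibility with prefixes.** View the input of the canonizer as a list of $M-1$ subsets of $\Omega$. At an additional cost of $M^{O(1)}$ gates, we can arrange that the first $a$ output sets depend only on the first $a$ input sets, for every $a$.

We use the following result of Luks (1982) and Babai and Luks (1983). Given generators of a solvable permutation group and a subset $X$, one can compute in polynomial time generators of the stabilizer of $X$, and a group element $g$ such that $gX$ depends only on the orbit of $X$.

Apply this on the fixed output gates, one entry at a time. At step $a$, canonize entry $a$ under the stabilizer of the entries already processed, with generators computed from those entries, and apply the resulting element to the whole list. By induction, the first $a$ final entries depend only on the orbit of the first $a$ original entries.

**Step 2: sorting.** The sorted coordinates $v_1\ge\dots\ge v_M$ of $x$ can be computed as fixed quantities with $M^{O(1)}$ neurons. Use the recursion in Step 3 of Supp. B.2. For an intransitive group, merge the sorted lists of its orbits by an ordinary sorting network. For a transitive group, induce the network for the kernel $K$ and average its copies, which all output the same list. The size obeys (4) with $P=M^{O(1)}$.

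For $1\le i<M$, put $\delta_i=v_i-v_{i+1}$ and $X_i=\{\alpha:x_\alpha>v_{i+1}\}$. Then
$$u_i(\alpha):=\operatorname{ReLU}(x_\alpha-v_{i+1})-\operatorname{ReLU}(x_\alpha-v_i)=\delta_i[\alpha\in X_i],$$
and telescoping gives
$$x=v_M\mathbf 1+\sum_i\delta_i\mathbf 1_{X_i}.\tag{5}$$

**Step 3: separating the gaps.** For $1\le t\le M^2$, put $\epsilon_i=4^{ti}\delta_i$. Call $t$ *good* for $x$ if $\epsilon_i/\epsilon_j\notin(1/2,2)$ whenever $i\ne j$ and both numbers are positive. Changing $t$ changes each such ratio by a factor of at least 4. Each pair therefore spoils at most one $t$, and more than half of the values of $t$ are good.

For good $t$, the quantity $R_{ij}=\operatorname{ReLU}(2\epsilon_i-\epsilon_j)$ is at least $\epsilon_i$ if $\epsilon_i\ge\epsilon_j$, and is zero otherwise.

**Step 4: running the circuit at each scale.** Let $\epsilon\ge0$ be a fixed quantity, and replace every NOR gate of an $S$-circuit by $\operatorname{ReLU}(\epsilon-\text{sum of its inputs})$. The resulting network is layerwise equivariant. When its inputs are $\epsilon$ times Boolean values, it computes $\epsilon$ times the Boolean outputs.

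Fix $t$ and $j$, and take $\epsilon=\epsilon_j$. Compute the left-hand sides below. For good $t$ they have the stated values:
$$\begin{aligned}
\beta_i:=\min(\epsilon_j,R_{ij})&=\epsilon_j[\epsilon_i\ge\epsilon_j],\\
\min(\beta_i,R_{il})&=\epsilon_j[\epsilon_i\ge\epsilon_j][\epsilon_i\ge\epsilon_l],\\
\min(\beta_i,4^{ti}u_i(\alpha))&=\epsilon_j[\epsilon_i\ge\epsilon_j][\alpha\in X_i].
\end{aligned}$$
Suppose $t$ is good and $\epsilon_j>0$. The first two families of bits lie on fixed gates. They determine the indices $i$ with $\epsilon_i\ge\epsilon_j$ and their strict order. An $S$-circuit can thus list the corresponding sets $X_i$ by decreasing $\epsilon_i$, pad the list with empty sets, run the canonizer of Step 1, and output the entry $X'_j$ at the position of $X_j$.

Simulating this circuit gives $\epsilon_j\mathbf 1_{X'_j}$ as a vector of fixed quantities. If $\epsilon_j=0$, the simulation outputs zero. For every $t$ and $x$, define $y_t(x)$ to be $v_M\mathbf 1$ plus the sum over $j$ of $4^{-tj}$ times the output of this network.

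For good $t$, the lists used for the different $j$ with $\epsilon_j>0$ are padded prefixes of a single list. By Step 1, one element $g\in S$ satisfies $X'_j=gX_j$ for all these $j$. Equation (5) gives $y_t(x)=gx$. There are fewer than $M^3$ simulations, each of size $s+M^{O(1)}$. ∎

### B.5 The classification theorem

*Proof of Thm. 7.* **(a)** If $V_f=0$, then $f$ is constant. Otherwise let $d=\dim V_f\le N+1$. The image of $G$ in $O(V_f)$ has rank at most $r$. By Prop. 1(a), it has a solvable subgroup $S$ of index $d^{O(r)}$. Let $H$ be the preimage of $S$ in $G$.

Apply Prop. 5 with $q=q(f)$. The pseudoinverse $E^+$ is equivariant, so $\tilde f=f\circ E^+$ is an $S$-invariant function on $\mathbb R^\Omega$ with a DNN of size $N$. Attach a copy of this DNN to each $y_t$ from Lemma 6, and compute the median with a sorting network. By (2), this is an $S$-DNN for $\tilde f$, of size
$$M^2N+\big(q(2d)^{r+1}\big)^{O(1)}.$$
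Precomposing with $E$ and the projection onto $V_f$ gives an $H$-DNN for $f$. Equation (1) yields the first bound. The second follows from Lemma 3(b), after enlarging $C$.

**(b)** In Prop. 9, take $n=k^{L-1}$ and let $k\to\infty$. The group has rank one, and $\operatorname{size}_G(f)\ge N^{L/3}$ for $N=kL$ and large $k$.

If $r\ge r_0$, let $p\to\infty$ in Prop. 10. Then $N=O(p^4r^4)$, and $\operatorname{size}_G(f)\ge N^{r/900}$ for large $p$. Networks may be padded with unused neurons. The better of the available bounds gives the claim with an absolute $\kappa$. ∎

*Proof of Cor. 8.* Sufficiency in (a) is Thm. 7(a). In (b), it follows from the same theorem and $q(f)\le m$. In (c), it follows from (1) with $H=1$.

If the rank is unbounded, then $\mathcal C$ contains groups $C_p^r$ with $r\to\infty$. For the functions in Prop. 10,
$$\frac{\log\operatorname{size}_G(f)}{\log(N+m)}=\Omega\Big(\frac{r\log p}{\log(pr)}\Big)=\Omega\Big(\frac r{1+\log_2r}\Big)\to\infty.$$
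Bounded rank is therefore necessary in all three cases.

In (c), Prop. 9 with $k=2$ and $L=1+\lceil\log_2n\rceil$ shows that element orders must also be bounded. Then only boundedly many primes occur, and all abelian subgroups have bounded order. A maximal abelian normal subgroup of a $p$-group is its own centralizer. Hence the Sylow subgroups, and so the groups themselves, have bounded order. ∎

## C Examples

### C.1 A cyclic group of rotations

*Proof of Prop. 9.* Let $\Sigma_j$ be the sector with polar angles in $[0,\min(\pi,k^j\pi/n)]$. The first layer maps $x$ to $(x_1,|x_2|)\in\Sigma_{L-1}$ with one neuron.

For $j=L-1,\dots,1$, fold $\Sigma_j$ onto $\Sigma_{j-1}$ like a fan, along the interior rays whose angles are multiples of $k^{j-1}\pi/n$. There are at most $k-1$ such rays. Since $\Sigma_j$ lies in a half-plane, each ray is the whole intersection of a line with $\Sigma_j$. The fold is therefore a linear map plus one ReLU term for each ray.

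All the folds are along mirrors of the dihedral group that preserves $f$, and $f(x)=x_1$ on $\Sigma_0$. The first coordinate of the result is thus $f(x)$. Finally $V_f=\mathbb R^2$ and $q(f)=n$, so Lemma 3(c) gives the lower bound. ∎

### C.2 An elementary abelian group of permutations

*Proof of Prop. 10.* Write $G=\mathbb F_p^r$ and let $G^*$ be its dual space. The input coordinates are the pairs $(\chi,c)$, where $\chi\in G^*$ has at most three nonzero coefficients and $c\in\mathbb F_p$. The action is $g(\chi,c)=(\chi,c+\chi(g))$. It is faithful, and $m=O(p^4r^3)$.

**Step 1: the target.** For $b\in\{0,1\}^m$, let $\Phi(b)=1$ if the pairs in the support of $b$ sum to zero in $G^*\times\mathbb F_p$, and let $\Phi(b)=0$ otherwise. This function is $G$-invariant. The condition says that $r+1$ linear forms $\ell_j(b)$, with coefficients in $\{0,\dots,p-1\}$, are all divisible by $p$.

Choose a continuous piecewise-linear $\eta\ge0$ with $O(m)$ breakpoints as follows. Within distance $1/3$ of an integer in $[0,pm]$, it equals 0 if that integer is divisible by $p$, and 1 otherwise. Put $\delta(x)=\sum_i\min(|x_i|,|x_i-1|)$ and
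$$f(x)=\operatorname{ReLU}\Big(1-3p\,\delta(x)-\sum_j\eta(\ell_j(x))\Big).$$
This network has depth two and size $O(rm)$. If $\delta(x)\ge1/(3p)$, then $f(x)=0$. Otherwise $f(x)=(1-3p\,\delta(x))\Phi(b)$, where $b$ is the nearest Boolean point. So $f$ is invariant everywhere.

**Step 2: a random linear system.** Let $n=2\lfloor r/6\rfloor$. For large $n$, there is a simple, 3-edge-connected cubic graph on $n$ vertices in which every set $Y$ of at most $n/2$ vertices has at least $|Y|/6$ outgoing edges (Wormald, 1981; Bollobás, 1988). Orient its edges.

Give each edge $e$ two coordinates of $G$ of its own, which is possible since $3n\le r$. Independently for each edge, choose $\lambda_e\in G^*$ uniformly among the $2(p-1)\ge p$ nonzero multiples of its two coordinate functionals. Define
$$\partial:\mathbb F_p^n\to G^*,\qquad\partial a=\sum_{e=(u,v)}(a_u-a_v)\lambda_e.$$
The kernel of $\partial$ consists of the constant vectors.

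Call $a$ *lopsided* if some value, written $\operatorname{maj}(a)$, occurs at more than $2n/3$ vertices. If $a$ is not lopsided, some union of its level sets has size in $[n/3,2n/3]$. In that case $a_u\ne a_v$ on at least $n/18$ edges.

Fix $\chi\in G^*$. We bound the probability that $\chi=\partial a$ for some $a$ that is not lopsided. The support of $\chi$ determines the set of edges with $a_u\ne a_v$. Let this set have size $j\ge n/18$. Deleting it leaves at least two components, each with at least three outgoing edges, and hence at most $2j/3$ components. Since $a$ is constant on each component, there are at most $p^{2j/3}$ candidates for $a$. Each satisfies $\partial a=\chi$ with probability at most $p^{-j}$. The probability is therefore at most $p^{-j/3}\le p^{-n/54}$.

Now take a $G$-DNN of size $s<p^{n/54}$. For an orbit $O$ of hidden neurons, let $G^*_O$ be the annihilator of its point stabilizer, so that $|G^*_O|=|O|$. By a union bound, we can fix the $\lambda_e$ so that
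$$G^*_O\cap\operatorname{im}\partial\subseteq\Lambda:=\{\partial a:a\text{ is lopsided}\}\qquad\text{for every }O.\tag{6}$$

**Step 3: two inputs that the network confuses.** Put $\chi_v=\partial\mathbf 1_{\{v\}}$. These forms are distinct, each has three nonzero coefficients, and their sum is zero. Let $x$ be the indicator of the pairs $(\chi_v,0)$. Fix a vertex $v_0$, and obtain $x'$ by replacing $(\chi_{v_0},0)$ with $(\chi_{v_0},1)$. Then $f(x)=1$ and $f(x')=0$.

Define $\theta:\Lambda\to\mathbb F_p$ by $\theta(\partial a)=a_{v_0}-\operatorname{maj}(a)$. This is well defined, because adding a constant to $a$ changes neither lopsidedness nor this value. Three sets of more than $2n/3$ vertices have a common vertex. Hence $\theta(\chi+\chi')=\theta(\chi)+\theta(\chi')$ whenever all three arguments lie in $\Lambda$. On any linear subspace contained in $\Lambda$, the map $\theta$ is therefore evaluation at some element of $G$.

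Let $\zeta=e^{2\pi\sqrt{-1}/p}$. In any complex representation of $G$, decompose $h=\sum_\chi h_\chi$ with $gh_\chi=\zeta^{\chi(g)}h_\chi$, and set
$$\mathcal Th=\sum_{\chi\in\Lambda}\zeta^{\theta(\chi)}h_\chi.$$
The operator $\mathcal T$ commutes with equivariant linear maps and fixes invariant vectors. On the input block $\{\chi_v\}\times\mathbb F_p$, it acts as any $g$ with $\chi_v(g)=[v=v_0]$. Thus $\mathcal Tx=x'$.

The input $x$ is fixed by $B=\bigcap_v\ker\chi_v$, whose annihilator is $\operatorname{im}\partial$. All preactivation and activation vectors at $x$ are then fixed by $B$ as well. On an orbit $O$, a $B$-fixed vector has components only in $G^*_O\cap\operatorname{im}\partial$. By (6), $\mathcal T$ acts on all such vectors as a single element $g_O\in G$. In particular, it acts on them as a permutation and commutes with ReLU.

Induction over the layers shows that the activations at $x'$ are $\mathcal T$ applied to the activations at $x$. The output map is affine and invariant, so the network takes the same value at $x$ and $x'$ and cannot compute $f$. Hence $\operatorname{size}_G(f)\ge p^{n/54}\ge p^{r/200}$ for large $r$. ∎
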